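# Multi-Variable Branching on Chvátal's Knapsack Example: Three Nodes, and the Cost of Sparse Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Boland, and Savelsbergh showed that branching on sums of variables solves a family of $n$-item knapsack instances from Chvátal (1980) in at most three nodes for odd $n$ and seven for even $n$. We show that three nodes suffice for every $n\ge3$ if the sum may have coefficients 2 and 3, and that unweighted sums need seven nodes for even $n\ge 6$. We then study the smallest tree when each branching involves at most $s$ variables, with arbitrary integer coefficients. It has $\Theta(n-s+1)$ nodes for $s\ge n/2$ and $(s+1)^{\Theta(n/s)}$ nodes for $s\le n/2$. When both $s$ and $n/s$ tend to infinity, it has $s^{(1+o(1))n/s}$ nodes. The same estimates hold for Jeroslow's instance, where they improve the lower bounds of Basu, Conforti, Di Summa, and Jiang.

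*Key words:* 0-1 knapsack problem, branch and bound, multi-variable branching, sparse disjunctions

## 1. Introduction

Linear programming (LP) based branch and bound splits a node by imposing $\pi x\le\pi_0$ on one branch and $\pi x\ge\pi_0+1$ on the other, where $\pi$ and $\pi_0$ are integral. Solvers usually take $\pi$ to be a unit vector. We call a branching a *set branching* if $\pi\in\{0,1\}^n$, and *$s$-sparse* if $\pi$ has at most $s$ nonzero entries.

The choice of $\pi$ matters greatly for the following instances, which are due to Todd and appear as a specific example in Chvátal (1980):

$$\max\{ax:\ ax\le b,\ x\in\{0,1\}^n\},\qquad a_j=2^{k+n+1}+2^{k+j}+1,\qquad b=\Big\lfloor \tfrac12\sum_{j=1}^n a_j\Big\rfloor. \tag{1.1}$$

Single-variable branching needs exponentially many nodes on (1.1). Yang et al. (2021), who take $k=\lfloor\log 2n\rfloor$, prove that a set branching scheme needs at most three nodes for odd $n$ and at most seven for even $n$. Their scheme branches on sets of $n-1$ or $n$ variables, whereas the schemes that save time in their experiments use only a few variables at once. This raises two questions. Is seven the best possible number? And how much of the gain survives when the number of variables in a branching is limited?

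We address both for all $n\ge3$ and all integers $k\ge0$. Let $z^*$ be the optimal value of (1.1). A tree *solves* (1.1) if the LP at each leaf is infeasible or has value less than $z^*+1$. This covers pruning by infeasibility, by integrality, and by bound, even if bounds are rounded and the optimum is known in advance. Let $T(n,s)$ be the least number of nodes in such a tree when all branchings are $s$-sparse.

Our first result is that $T(n,n)=3$ for both parities. For even $n$ the branching has coefficients 2 and 3. Some weighting is necessary, since set branching needs seven nodes for even $n\ge6$.

Our main result extends this to every sparsity level:

$$\begin{aligned}
&2(n-s)-3\le T(n,s)\le 4(n-s)+3 &&\text{for } n/2\le s\le n,\\
&T(n,s)=(s+1)^{\Theta(n/s)} &&\text{for } 1\le s\le n/2,\\
&T(n,s)=s^{(1+o(1))\,n/s} &&\text{if } s\to\infty \text{ and } n/s\to\infty .
\end{aligned}$$

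Thus trees of bounded size exist exactly when $n-s$ is bounded, and trees of polynomial size exist exactly when $s=\Omega(n)$. The upper bounds come from a fixed partition of the variables into blocks. The lower bounds allow overlapping supports, different choices at different nodes, and coefficients of any size.

Section 2 discusses earlier work. Section 3 treats branching without a sparsity limit, Section 4 proves the trade-off, and Section 5 lists what remains open. We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x_i$.

## 2. Relevant Literature

### 2.1. Dense branching

Jeroslow (1974) observed that the equation $2\sum_i x_i=n$, with $n$ odd, is hard for single-variable branching. One branching on the sum of all variables proves it infeasible. Krishnamoorthy and Pataki (2009) explain such behavior by writing the weight vector as a large multiple of a small vector plus a remainder, and branching on the small vector. As Yang et al. (2021) discuss, that analysis covers (1.1) for odd $n$. Our three-node tree applies the same idea to even $n$, with the vector $(2,\dots,2,3)$.

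Lower bounds for arbitrary disjunctions are known for other problems (Dadush and Tiwari 2020, Dey et al. 2023, Gläser and Pfetsch 2023). They do not measure the effect of sparsity on instances that dense branching solves at once.

### 2.2. Sparse branching

The closest work is Basu et al. (2022). For Jeroslow's instance and $s\le\lfloor n/2\rfloor$, their Theorems 1.4 and 1.6 give the lower bounds

$$\Omega\big(2^{n/(2s)}\big)\qquad\text{and}\qquad \Omega\Big(\sqrt{n(n-s)/s}\Big).$$

These are the best earlier bounds known to us. At $s=\lfloor n/\ln n\rfloor$, both are polynomial in $n$, while we show that the smallest tree has $n^{(1+o(1))\ln n}$ nodes. Dey et al. (2024) study the separate question of whether a finite list of sparse disjunctions can replace all of them.

Our lower bounds pass through decision trees for the majority function. Posobin (2017) computes majority with about $(n/s)\log_2 s$ sparse threshold queries by finding the sum in each block, and proves that $\lceil n/s\rceil$ queries are needed. Our upper bound uses this standard block construction. Lecomte et al. (2022) prove that, for $s\le n^{1-\epsilon}$, expressing majority through functions of $s$ variables requires $\Omega((n/s)\log s)$ such functions. These lower bounds count queries and do not yield exponential bounds on tree size.

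Our main proof builds a random path that is unlikely to end at any given node. This principle underlies the Prover–Delayer games of Pudlák and Impagliazzo (2000) and their asymmetric form in Beyersdorff et al. (2010).

## 3. Chvátal Instances and Weighted Branching

Let $m=\lfloor n/2\rfloor$, and define $q$, $\beta$, and $x^*$ as follows.

- For odd $n$, let $q=(1,\dots,1)$ and $\beta=m$, and let $x^*$ select items $m+2,\dots,n$.
- For even $n$, let $q=(2,\dots,2,3)$ and $\beta=n$, and let $x^*$ select items $m,\dots,n-1$.

Yang et al. (2021) identified $x^*$ as the optimal solution and computed the sums used below. The next lemma shows that $q$ certifies optimality at the LP level.

**Lemma 1.** *(i) The point $x^*$ is the unique maximizer of $ax$ over $\{x\in[0,1]^n: qx\le\beta\}$, and $ax^*\le b-1$.*

*(ii) Every $x\in[0,1]^n$ with $qx\ge\beta+1$ has $ax>b$.*

*Proof.* Put $G=2^{k+n}$, so that $b=(n+1)G-2^k+m$. Maximizing $ax$ in (i) and minimizing it in (ii) are continuous knapsack problems, solved greedily by the ratios $a_j/q_j$. The ratios are distinct, so the solutions are unique.

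For odd $n$, the ratios increase with $j$. The maximum in (i) is attained at $x^*$ and equals
$$(n+1)G-2^{k+m+2}+m<b.$$
The minimum in (ii) selects items $1,\dots,m+1$ and equals
$$(n+1)G+2^{k+m+2}-2^{k+1}+m+1>b.$$

For even $n$, the ratio of item $j<n$ is $G+2^{k+j-1}+\frac12$. The ratio of item $n$ is $G+\frac13$, the smallest of all. The maximum in (i) is therefore attained at $x^*$ and equals
$$(n+1)G-2^{k+m}+m<b.$$
The minimum in (ii) selects items $n,1,\dots,m-1$ and equals
$$(n+1)G+2^{k+m}-2^{k+1}+m>b.\qquad\square$$

**Corollary 1.** *A 0-1 vector is feasible if and only if $qx\le\beta$, and $z^*=ax^*\le b-1$. Every $x\in[0,1]^n$ with $z^*<ax\le b$ satisfies $\beta<qx<\beta+1$.*

**Theorem 1.** *For every $n\ge3$, the value $qx$ is fractional at each optimal solution of the root LP, and branching on it solves (1.1) in three nodes. No smaller tree solves (1.1).*

*Proof.* The root LP has value $b\ge z^*+1$, so a branching is necessary. By Corollary 1, the two branches are $qx\le\beta$ and $qx\ge\beta+1$. By Lemma 1, the first has the integral LP solution $x^*$ and the second is infeasible. $\square$

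For example, $n=4$ and $k=3$ give $a=(273,289,321,385)$ and $b=634$. The branch $2x_1+2x_2+2x_3+3x_4\le4$ has LP solution $(0,1,1,0)$, of value 610. On the other branch, every point weighs at least 658.

We say that a 0-1 vector *reaches* a node if it satisfies the branching constraints of that node, whether or not it fits in the knapsack. All our lower bounds start from the following observation.

**Lemma 2.** *In a tree that solves (1.1), no leaf is reached by both a feasible and an infeasible 0-1 vector.*

*Proof.* The segment between two such vectors satisfies the branching constraints of the leaf and contains a point with $ax=b$. The LP at the leaf would have value $b\ge z^*+1$. $\square$

**Proposition 1.** *For even $n\ge6$, every tree that solves (1.1) by set branching has at least seven nodes.*

*Proof.* A smaller tree has at most two branchings, say at $x(S)\le c$ and $x(S')\le c'$, possibly equal. By Lemma 2, each feasible set of items is separated from each infeasible set by one of them.

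Fix $i<n$, and let $U$ range over subsets of $[n-1]\setminus\{i\}$. Adding item $i$ destroys the feasibility of $U$ when $|U|=m$, and of $U\cup\{n\}$ when $|U|=m-2$. Hence $i\in S\cup S'$.

Suppose $i\in S\setminus S'$. Then $|U\cap S|=c$ whenever $|U|=m$, and $|(U\cup\{n\})\cap S|=c$ whenever $|U|=m-2$. Since $0<m<n-2$, the first condition forces $S$ to contain all or none of $[n-1]\setminus\{i\}$. If it contains all, the two conditions give $c=m$ and $c\le m-1$. So $i$ is the only element of $S$ in $[n-1]$. Each other index in $[n-1]$ then lies in $S'\setminus S$ and, by symmetry, is the only element of $S'$ in $[n-1]$. This is impossible.

Thus both sets contain $[n-1]$. Adding item $n$ to a subset of $[n-1]$ of size $m-1$ or $m$ destroys feasibility. Separating these pairs requires $S=S'=[n]$ and $\{c,c'\}=\{m-1,m\}$. But then no two sets of $m$ items are separated, although some are feasible and some are not. $\square$

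## 4. Analysis of Sparse Branching

### 4.1. Branching on blocks

Let $p=\lceil n/s\rceil$. Partition $[n]$ into blocks $A_1,\dots,A_p$ of size at most $s$, with $|A_p|=s$ and $n\in A_p$. Define
$$y_j=x(A_j)\quad(j<p),\qquad y_p=\sum_{i\in A_p}q_ix_i,\qquad R=\prod_{j<p}(|A_j|+1).$$
Then $qx=q_1(y_1+\dots+y_{p-1})+y_p$. We call this quantity the *level* of $y$.

The *block scheme* selects an open node of largest LP value and takes an optimal vertex of its LP. It stops if the vertex is integral. Otherwise it branches on any $y_j$ that is fractional there.

**Proposition 2.** *For $1\le s\le n$, the following hold.*

*(i) $T(n,s)\le4R-1$.*

*(ii) Some tree with at most $8R-1$ nodes solves (1.1) using only $s$-sparse set branchings.*

*(iii) The block scheme is well defined and solves (1.1) in at most $8R-1$ nodes.*

*Proof.* (i) Branch on $y_1,\dots,y_{p-1}$ until all are fixed, which gives $R$ leaves. At each of them, the disjunction $qx\le\beta$ or $qx\ge\beta+1$ is a branching on $y_p$. Lemma 1 closes both children.

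(ii) For odd $n$, the tree in (i) uses only sets. For even $n$, replace its last branching by one on $x_n$ followed by one on $A_p\setminus\{n\}$. Choose the latter so that its down branch is $x([n-1])\le m-2x_n$. The two branches imply $qx\le\beta$ and $qx\ge\beta+1$, respectively. This gives at most $4R$ leaves.

(iii) Some open node contains $x^*$, so the selected node has value at least $z^*$. Suppose its value equals $z^*$. The knapsack constraint is then slack, so the solution is a vertex of a product of polytopes $\{x\in[0,1]^{A_j}:l_j\le y_j\le l'_j\}$ with integer bounds. At such a vertex, every $y_j$ is an integer. Hence $qx$ is an integer, and Lemma 1 gives $x=x^*$. The scheme stops, and all other nodes are pruned.

If the value exceeds $z^*$, the vector $\hat y$ of block sums has level in $(\beta,\beta+1)$. So some $\hat y_j$ is fractional, and the scheme can branch.

Each node corresponds to a box in $y$-space with integer bounds, and the boxes of the leaves are disjoint. When we branch on $\hat y_j$, the down box contains every rounding of $\hat y$ with coordinate $j$ rounded down. The lowest of these has level at most $\beta$, and the highest has level at least $\beta-1$. Changing one rounding changes the level by at most 2. So the down box contains an integer point of level $\beta-1$ or $\beta$. Likewise, the up box contains one of level $\beta+1$ or $\beta+2$. The root box has at most $R$ integer points on each level, so there are at most $4R$ leaves. $\square$

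### 4.2. Reduction to majority

Let $N$ be odd. A *majority tree* is a binary decision tree on inputs $u\in\{-1,1\}^N$ such that the sign of $\sum_i u_i$ is constant on the inputs reaching any one leaf. Each internal node queries an inequality $\pi u\le\pi_0$ with real coefficients. The input goes *down* if the inequality holds and *up* otherwise. Let $L(N,s)$ be the least number of leaves when every $\pi$ has at most $s$ nonzero entries.

**Lemma 3.** *Let $N=n$ for odd $n$ and $N=n-3$ for even $n$. Then $T(n,s)\ge2L(N,s)-1$.*

*Proof.* For even $n$, fix $x_n=0$ and $x_{n-1}=x_{n-2}=1$. For either parity, Corollary 1 says that a 0-1 vector is now feasible exactly when $x([N])\le(N-1)/2$. Substitute $u_i=2x_i-1$ and apply Lemma 2. $\square$

For bounded $s$, we use the argument behind Theorem 1.4 of Basu et al. (2022), restated for majority trees.

**Lemma 4.** $L(N,s)\ge2^{(N+1)/(2s)}$.

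*Proof.* Suppose that $f$ variables are fixed and all completions reach node $v$. We claim that the subtree at $v$ has at least $2^{((N+1)/2-f)/s}$ leaves. If $v$ is a leaf, then $f\ge(N+1)/2$ and the claim holds. Otherwise, either all completions go to the same child, or each child can be forced by fixing at most $s$ more variables. The claim follows by induction in both cases. Apply it at the root with $f=0$. $\square$

### 4.3. Large branching sets

The next bound shows that each variable excluded from the branchings costs at least one more leaf, until about half are excluded.

**Proposition 3.** *For $s\le N$, we have $L(N,s)\ge\min\{N-s,(N-1)/2\}+2$.*

*Proof.* Suppose a majority tree has $K\le\min\{N-s,(N-1)/2\}$ internal nodes, and let $\pi^v$ be the query vector at node $v$. Each $\pi^v$ has at least $K$ zero entries, so we can pick distinct indices $j_v$ with $\pi^v_{j_v}=0$.

Next, go through the internal nodes in any order. For each $v$, pick an index $i_v$ that maximizes $|\pi^v_i|$ among all indices not yet picked. Since $2K<N$, some index $e$ is never picked, and
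$$|\pi^v_e|\le|\pi^v_{i_v}|\quad\text{for every internal node } v. \tag{4.1}$$

Impose $u_{j_v}=-u_{i_v}$ for all $v$. Fix the $N-2K-1$ unpicked variables other than $u_e$ so that they sum to zero. Now $\sum_i u_i=u_e$. Every query becomes an inequality in $u_e$ and the variables $u_{i_v}$, one for each internal node. In the query at $v$, the coefficients of $u_e$ and $u_{i_v}$ are unchanged.

We descend the tree while keeping the following property at the current node $v$: the variable $u_e$ and the variables of the internal nodes in the subtree at $v$ are free, the others are fixed, and all completions reach $v$.

At an internal node $v$, form a trial point. Give $u_e$ and the variables of the down subtree the values that maximize the left-hand side of the query. Give $u_{i_v}$ and the variables of the up subtree the values that minimize it.

If the trial point goes down, fix $u_{i_v}$ and the variables of the up subtree at their trial values. All completions then go down.

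If the trial point goes up, switch $u_e$ to its minimizing value and $u_{i_v}$ to its maximizing value. By (4.1), the new point also goes up. Fix $u_{i_v}$ and the variables of the down subtree at their maximizing values. All completions then go up.

We arrive at a leaf with $u_e$ still free. Both signs of the sum reach that leaf, a contradiction. $\square$

### 4.4. The sharp exponent

The proof of Lemma 4 fixes every variable of a query in order to decide it. We now fix only a random fraction of them. The tree does not know which variables remain free, and halving the density of free variables on $s$ coordinates costs it a factor of about 2 in size. The density has to fall to roughly $1/s$ on all $N$ coordinates, which suggests the bound $s^{N/s}$. The proof must also keep the fixed values balanced, so that they do not decide the majority early.

**Proposition 4.** *Let $s\ge2$ and $27\sqrt{s/N}\le\varepsilon\le1/3$. Then*
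$$L(N,s)\ \ge\ \left(\frac{\varepsilon^2 s}{2^{14}\ln s}\right)^{(1-3\varepsilon)N/s}.$$

*Proof.* Fix a majority tree with $s$-sparse queries and $L$ leaves. Put
$$h=\varepsilon N,\qquad J=\left\lfloor\log_2\frac{\varepsilon^2s}{2^{13}\ln s}\right\rfloor,\qquad \Lambda=\frac{2N}{s}\ln s .$$
The hypotheses give $h\ge27s$ and $\Lambda\ge1$. It suffices to prove $L\ge2^{J(1-3\varepsilon)N/s}$, and we may assume $J\ge1$.

**Step 1: A random walk.** The walk moves through *states* $(v,j)$, where $v$ is a node and $j\in\{0,\dots,J\}$ is the *phase*. It carries a partial assignment of $u$, all of whose completions reach $v$. Let $D$ be the sum of the fixed values. The walk also updates a vector $r\in(0,1]^N$ and a real number $M$.

It starts at the root in phase 0, with all variables free, $r=(1,\dots,1)$, and $M=0$. In phase $j$, write
$$\rho=2^{-j},\qquad \delta=h\rho/32,\qquad H=\{i:r_i>\rho/2\}.$$
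The walk stops if $j=J$ or $v$ is a leaf. Otherwise it takes one of two steps.

*Query step, taken if $|H|>2h$.* Let $\pi u\le\pi_0$ be the query at $v$. Let $S$ be its support, and put $\sigma_i=\operatorname{sign}\pi_i$ and $X=\sum_{i\in S}\sigma_ir_i$. Toss independent coins $\xi_i\in\{0,1\}$ for $i\in S$, with $\Pr[\xi_i=1]=t$. The bias $t$ is specified below. Give each free $i\in S$ the trial value $\sigma_i$ if $\xi_i=1$, and $-\sigma_i$ if $\xi_i=0$. Evaluate the query at the fixed and trial values.

- If it holds, move down and fix each free $i\in S$ with $\xi_i=0$ at $-\sigma_i$. Subtract $(1-t)X$ from $M$, and multiply $r_i$ by $t$ for all $i\in S$.
- If it fails, move up and fix each free $i\in S$ with $\xi_i=1$ at $\sigma_i$. Add $tX$ to $M$, and multiply $r_i$ by $1-t$ for all $i\in S$.

The variables of $S$ left free had maximizing trial values in the first case and minimizing ones in the second. So all completions reach the chosen child.

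*Balancing step, taken if $|H|\le2h$.* Toss independent fair coins $\xi_i$ for $i\in H$. Fix the free $i\in H$ with $\xi_i=0$ one at a time, at $-1$ if currently $D>0$ and at $+1$ otherwise. Halve $r_i$ for all $i\in H$, reset $M$ to 0, and move to $(v,j+1)$.

The updates of $r$ and $M$ depend on the coins only through the direction taken. Hence the states reached with positive probability form a finite rooted tree. Each state determines the path leading to it, the values of $r$ and $M$, and the type of its step.

We choose the biases from the top of this tree downward. Conditional on reaching a given state with a query step, the probability of moving down is a polynomial $g(t)$ that maps $[0,1]$ into $[0,1]$. By the intermediate value theorem, we can choose $t$ with
$$g(t)=t. \tag{4.2}$$
Thus the probability of each direction equals the factor by which it multiplies $r_i$ for $i\in S$.

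**Step 2: Each state in phase $J$ is unlikely.** At every state,
$$r_i\le\rho\ \text{ for all } i,\qquad |H|\ge h. \tag{4.3}$$
This holds initially. A query step starts with $|H|>2h$ and removes at most $s\le h$ indices from $H$. A balancing step halves $\rho$ and every $r_i$ with $i\in H$, so these indices stay in $H$. The other indices already satisfy the new upper bound.

Let $w$ be the probability of reaching a given state in phase $J$. By (4.2), a query move of probability $\theta$ multiplies $\prod_i r_i$ by $\theta^{|S|}\ge\theta^s$. Each of the $J$ balancing steps multiplies it by at least $2^{-2h}$. Therefore $w^s2^{-2hJ}\le\prod_i r_i\le2^{-JN}$, that is,
$$w\le W:=2^{-J(1-2\varepsilon)N/s}.$$
The paths to two different states in phase $J$ part at a query step, so their nodes lie in disjoint subtrees. There are thus at most $L$ such states, and
$$\Pr[\text{the walk reaches phase } J]\le LW. \tag{4.4}$$

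**Step 3: Controlling $M$.** Condition on the first state of a phase $j<J$. By (4.2), a query step changes $M$ by an amount with conditional mean zero and conditional variance
$$t(1-t)X^2\le s\,t(1-t)\sum_{i\in S}r_i^2 .$$
The same step decreases $\sum_i r_i^2$ in expectation by
$$\big(1-t^3-(1-t)^3\big)\sum_{i\in S}r_i^2=3t(1-t)\sum_{i\in S}r_i^2 .$$
So within the phase, $M$ is a martingale and $M^2+\frac s3\sum_i r_i^2$ is a supermartingale. By (4.3), at the last state of the phase we have $\mathbb E M^2\le sN\rho^2/3$. Kolmogorov's maximal inequality gives
$$\Pr[\,|M|>\delta\text{ at some state of the phase}\,]\le\frac{sN\rho^2}{3\delta^2}=\frac{1024\,s}{3\varepsilon^2N}<\frac12 .$$
Let $\mathcal E$ be the event that $|M|\le\delta$ at every visited state of every phase $j<J$. Conditioning phase by phase gives $\Pr[\mathcal E]\ge2^{-J}$.

**Step 4: Controlling the partial assignment.** Toss the coins of all states in advance. Fix a state $\omega$ in a phase $j<J$, and consider the path to $\omega$, whether or not the walk follows it. Say that index $i$ is *hit* at a step of this path in the following cases:

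- the step is a move down, $i\in S$, and $\xi_i=0$;
- the step is a move up, $i\in S$, and $\xi_i=1$;
- the step is a balancing step, $i\in H$, and $\xi_i=0$.

Since the path is fixed, different indices are hit independently. Index $i$ is not hit before $\omega$ with probability $r_i(\omega)$. If the walk does visit $\omega$, its free variables are exactly the indices not yet hit.

Let $F_\omega$ be the number of indices not hit before $\omega$. If the step out of $\omega$ is a balancing step, let $B_\omega$ be the number of indices first hit at that step. By (4.3), $\mathbb E F_\omega\ge h\rho/2=16\delta$ and $\mathbb E B_\omega\ge8\delta$. A sum of independent indicators with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$, so
$$\Pr[F_\omega<4\delta]\le e^{-\delta},\qquad \Pr[B_\omega<4\delta]\le e^{-\delta}. \tag{4.5}$$

If $i$ is first hit at a query step of phase $j$ before $\omega$, let $Y_i$ be the value that this step assigns, namely $-\sigma_i$ for a move down and $\sigma_i$ for a move up. Otherwise let $Y_i=0$. The $Y_i$ are independent, and the update rule for $M$ gives $\sum_i\mathbb E Y_i=M(\omega)$. By (4.3) at the start of the phase, $\mathbb E Y_i^2\le\rho$. Also $|Y_i-\mathbb EY_i|\le2$. Bernstein's inequality yields
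$$\Pr\Big[\Big|\sum_iY_i-M(\omega)\Big|>\delta\Big]\le2\exp\Big(-\frac{\delta^2}{2N\rho+4\delta/3}\Big)\le2\exp\Big(-\frac{\delta^2}{3N\rho}\Big). \tag{4.6}$$
By the choice of $J$,
$$\delta\ \ge\ \frac{\delta^2}{3N\rho}=\frac{\varepsilon^2N\rho}{3072}\ \ge\ \Lambda\ \ge\ 1 .$$

Call $\omega$ *bad* if one of the events in (4.5) or (4.6) occurs. This has probability at most $4e^{-\Lambda}$. There are fewer than $2LJ$ states in phases below $J$, so some state is bad with probability at most $8LJe^{-\Lambda}$.

**Step 5: Conclusion.** Suppose that $\mathcal E$ occurs and no state is bad. We show by induction that the walk enters every phase, and does so with $|D|\le1$. This holds for phase 0.

If it holds for phase $j<J$, then at each visited state $\omega$ of that phase,
$$|D|\le1+\Big|\sum_iY_i\Big|\le1+2\delta<4\delta\le F_\omega .$$
The partial assignment therefore has completions of both signs, so the current node is not a leaf. The phase must end with a balancing step. That step fixes $B_\omega\ge4\delta>|D|$ variables, which restores $|D|\le1$.

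Hence the walk reaches phase $J$ with probability at least $2^{-J}-8LJe^{-\Lambda}$. Since $8J\le2^{J+2}\le s$, we have
$$8Je^{-\Lambda}\le s^{1-2N/s}\le s^{-N/s}\le W.$$
Comparing with (4.4) gives $2^{-J}\le2LW$. Finally, $\varepsilon N/s\ge27$, so
$$L\ge2^{J(1-2\varepsilon)N/s-J-1}\ge2^{J(1-3\varepsilon)N/s}.\qquad\square$$

### 4.5. The trade-off

**Theorem 2.** *Let $n\ge3$. The following hold for (1.1), with absolute implied constants.*

*(i) If $n/2\le s\le n$, then $2(n-s)-3\le T(n,s)\le4(n-s)+3$. For odd $n$, the lower bound improves to $2(n-s)+3$.*

*(ii) There is a constant $C$ such that, whenever $s\ge C$ and $n/s\ge C$,*
$$\ln T(n,s)=\left(1+O\Big(\sqrt{\frac sn}+\frac{\ln\ln s}{\ln s}\Big)\right)\frac ns\ln s .$$

*(iii) If $1\le s\le n/2$, then $\ln T(n,s)=\Theta\big(\frac ns\ln(s+1)\big)$.*

*Proof.* (i) Here $R=n-s+1$, so Proposition 2 gives the upper bound. If $s\le N$, then $N-s\le(N-1)/2$, and Lemma 3 and Proposition 3 give $T(n,s)\ge2(N-s)+3$. If $s>N$, this inequality follows from $T(n,s)\ge3$. Substitute $N=n$ or $N=n-3$.

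For (ii) and (iii), the upper bounds follow from $T(n,s)\le4R\le4(s+1)^{n/s}$.

(ii) Take $\varepsilon=\max\{27\sqrt{s/N},\,1/\ln s\}$, which is at most $1/3$ when $C$ is large. Lemma 3 and Proposition 4 give
$$\ln T(n,s)\ge(1-3\varepsilon)\,\frac{n-3}{s}\,\big(\ln s-3\ln\ln s-14\ln2\big),$$
as required.

(iii) By (ii), the lower bound holds when $s$ and $n/s$ both exceed a suitable constant $C'$. If $s\le C'$, it follows from Lemmas 3 and 4. If $n/s\le C'$, then $\frac ns\ln(s+1)=O(\ln n)$, while (i) gives
$$T(n,s)\ge T(n,\lceil n/2\rceil)\ge\max\{3,n-4\}.\qquad\square$$

By Proposition 2, parts (ii) and (iii), and the order of growth in (i), are also attained by set branching alone and by the block scheme.

**Corollary 2.** *For odd $n\ge3$, the bounds of Theorem 2 also hold for the smallest tree with $s$-sparse branchings that proves the infeasibility of $2\sum_i x_i=n$, $x\in\{0,1\}^n$.*

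*Proof.* The tree in Proposition 2(i) proves infeasibility. Conversely, a leaf reached by 0-1 vectors on both sides of the equation has a feasible LP. So every proof of infeasibility is a majority tree with $N=n$. $\square$

## 5. Final Remarks

The constant-size trees for (1.1) depend on branching on all but a bounded number of the variables. Sparse cutting planes do not remove this dependence. A cut with at most $s$ nonzero coefficients that is valid for the feasible 0-1 points of a node acts as a query. Its violated side is a leaf reached only by infeasible points. Hence the number of branchings plus cuts is at least $L(N,s)-1$, however the cuts are derived.

Two ranges of the trade-off remain open. For fixed $s\ge2$, Theorem 2 does not identify the base of the exponential. For fixed $n/s>2$, it does not identify the degree of the polynomial. The block construction suggests the answers $(s+1)^{1/s}$ and $\lceil n/s\rceil-1$, but we have not proved either.
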